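\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\title[Fractal root distributions]{FRACTAL ROOT DISTRIBUTIONS UNDER ITERATED DIFFERENTIATION: THE CRITICAL DIMENSION $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the limit distribution $\mu_t$ of the complex roots of the $\lfloor tn\rfloor$-th derivative of polynomials of degree $n$ with bounded roots. Galligo modeled it by a planar density, and proposed to enlarge the model to a domain together with a curve. We show that this does not cover all flows. For every $T<1$ and every $d\in[3/2,2]$ we construct an initial law, close to the circular law and symmetric about the real axis, for which a fixed positive mass of $\mu_t$ lies on a compact set of zero area and Hausdorff dimension $d$ at every time $t\le T$. The flow is the same for all polynomials with this initial law. The value $3/2$ is optimal in the following sense. Wherever the Cauchy transform of a flow is continuous in space and time and does not vanish, as in our examples away from the origin, $\mu_t$ gives no mass to sets of dimension less than $3/2$, for almost every $t$.
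\end{abstract}

\maketitle

\section{INTRODUCTION}

Let $P_n$ be monic polynomials of degree $n$ whose roots stay in a fixed disk, and put
$$\mu_{n,k}=\frac1n\sum_{P_n^{(k)}(z)=0}\delta_z .$$
We say that $(P_n)$ has the \emph{flow} $(\mu_t)_{t\in I}$ on an interval $I\subset[0,1)$ if $\mu_{n,k_n}\to\mu_t$ weakly whenever $k_n/n\to t\in I$. Then $\mu_t$ has mass $1-t$ and is weakly continuous in $t$. This paper asks what kind of measure $\mu_t$ can be.

\subsection{Real roots}
Steinerberger \cite{St} proposed an equation for the flow on the line. The flow was then identified with a rescaled free convolution power of $\mu_0$ \cite{HK,AGP}. By a theorem of Belinschi and Bercovici \cite{BB}, these powers have no singular continuous part. A Cantor part of $\mu_0$ therefore disappears at once.

\subsection{Rotationally invariant roots}
The radial flow was predicted by O'Rourke and Steinerberger \cite{OS}. It was established for independent coefficients \cite{HK,HHJK}, for certain deterministic configurations \cite{GNV,HP}, and recently for independent roots under logarithmic moment conditions \cite{OR,Ja}. Here too fractal parts disappear: in the setting of \cite[Theorem 1.5]{Ja}, $\mu_t$ has a planar density for every $t>0$.

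\subsection{Roots without rotational symmetry}
Galligo \cite{Gal} derived a model for a general smooth planar density. When the spacing of the roots tends to zero, it reduces to transport with the velocity
$$v=-\frac1S,\qquad S(z,t)=\int\frac{d\mu_t(\zeta)}{z-\zeta}.$$
To reach more geometric situations, he proposed in \cite[Section 8]{Gal} to let the support be the union of a domain and a curve. He also asked for a stability analysis of almost radial flows.

Later work agrees with this picture. Hall, Ho, Jalowy and Kabluchko \cite{HHJK} related the flow to a Hamilton--Jacobi equation with straight characteristics. Mart\'inez-Finkelshtein and Rakhmanov \cite{MFR} described it far from the roots, and Jalowy \cite{Ja} treated some non-symmetric laws. For powers of a fixed polynomial, H\"agg and Shapiro \cite{HS1,HS3} showed that $\mu_t$ lives on arcs and points. For Hamilton--Jacobi equations with a uniformly convex Hamiltonian there is a general reason for such behavior: the Hessian of a viscosity solution has no Cantor part, except at countably many times \cite{BDR}.

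We show that differentiation can nevertheless carry a fractal for a long time, and we find how thin it can be. We know of no earlier example of this kind, and of no earlier dimension bound of this kind. Call an open set $\Omega\subset\C\times\operatorname{int}I$ \emph{regular} if $S$ has a representative on $\Omega$ which is continuous in $(z,t)$ and has no zero. These are the sets where the velocity of Galligo's model is a continuous vector field. We write $\Omega_t$ for the slice at time $t$, and $\dim$ for Hausdorff dimension.

\begin{theorem}\label{A}
Let $0<T<1$, $3/2\le d\le2$ and $0<\delta<1-T+T\log T$. There is a probability measure $\mu$ on the closed unit disk, invariant under conjugation, whose Cauchy transform is continuous and uniformly within $\delta$ of that of the circular law, with the following property. All sequences $(P_n)$ with bounded roots and $\mu_{n,0}\to\mu$ have one and the same flow on $[0,T]$, and:
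\begin{enumerate}
\item[(i)] the set $(\C\setminus\{0\})\times(0,T)$ is regular;
\item[(ii)] for every $t\in[0,T]$ there is a compact set $K_t$ of zero area with
$$\dim K_t=d,\qquad \mu_t(K_t)\ge1-T+T\log T-\delta;$$
\item[(iii)] for every $t\in[0,T]$, $\mu_t$ vanishes on all Borel sets of dimension less than $d$.
\end{enumerate}
\end{theorem}

The theorem applies almost surely to the real random polynomials $\prod_{j\le m}(z-Z_j)(z-\bar Z_j)$, where the $Z_j$ are independent with law $\mu$. When $T$ and $\delta$ are small, $K_t$ carries nearly all the mass.

\begin{theorem}\label{B}
Let $(\mu_t)$ be the flow of any sequence of polynomials with bounded roots, and let $\Omega$ be a regular set. For almost every $t$, the measure $\mu_t$ vanishes on all Borel subsets of $\Omega_t$ of dimension less than $3/2$.
\end{theorem}

The proofs rest on four ideas.
\begin{enumerate}
\item The potential $U$ of a flow solves $\partial_tU=\log|\nabla U|$ on regular sets. We obtain this, and the convergence in Theorem \ref{A}, with the relaxed limits of Barles and Souganidis \cite{BS}. For the heat flow on polynomials, convergence results without randomness appear in \cite{H1,H2}.
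\item The Hamiltonian $\log|\xi|$ is not convex. Its Hessian vanishes in the directions at $45^\circ$ to $\xi$, so a thin needle of roots with this orientation is not broadened to first order. We put the mass on such needles at infinitely many scales. The tools are laminates \cite{MS} and Nash's decomposition into rank one matrices \cite{Na}. The construction is close in spirit to those of Alberti \cite{Al} and Balogh \cite{Ba} for surfaces tangent to a non-integrable plane field on a large set.
\item These two directions turn with $\xi$. In the construction this forces a needle of length $r$ and mass $r^2$ to have width at least $r^2$, which gives the exponent $3/2$.
\item A thinner set would force too many near encounters between root trajectories. We count them as in Wolff's hairbrush argument for Kakeya sets \cite{Wo}, using also the value of $U$ along each trajectory.
\end{enumerate}

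Section 2 fixes notation, and Section 3 derives the equations of motion. Sections 4 and 5 prove Theorem \ref{A}. Sections 6 and 7 prove Theorem \ref{B}. The conclusion lists what remains open.

\section{Generalities}

We identify $\C$ with $\R^2$. The symbols $\nabla$, $D$ and $\Delta$ act on space variables only, and $H(\xi)=\log|\xi|$. The potential of a flow is
$$U(z,t)=\int\log|z-\zeta|\,d\mu_t(\zeta)+\int_0^t\log(1-s)\,ds .$$
Thus $\nabla U=\bar S$ and $v=-\nabla H(\nabla U)$. Its discrete version is
$$u_n(z,k/n)=\frac1n\log\big|n^{-k}P_n^{(k)}(z)\big| .$$
By the Gauss--Lucas theorem, all roots of all derivatives stay in a fixed disk. So, when $k_n/n\to t<1$, the functions $u_n(\cdot,k_n/n)$ are relatively compact in $L^1_{loc}$, and they tend to $U(\cdot,t)$ exactly when $\mu_{n,k_n}\to\mu_t$.

For any sequence $(P_n)$, define the upper semicontinuous function
$$\bar u(z,t)=\limsup_{n\to\infty,\ z'\to z,\ k/n\to t}u_n(z',k/n).$$
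Hartogs' lemma says that $\limsup f_n(z_n)\le f(z)$ if $z_n\to z$ and $f_n\to f$ in $L^1_{loc}$, all these functions being subharmonic. It shows that $\bar u=U$ at all times where the flow exists.

Cauchy's inequality reads
\begin{equation}\label{cauchy}
u_n\Big(z,\frac{k+j}n\Big)\le\max_{|\zeta-z|=R}u_n\Big(\zeta,\frac kn\Big)+\frac1n\log\frac{j!}{(nR)^j}.
\end{equation}
The last term is nonpositive for $R=j/n$. Hence, if we only know that $\mu_{n,0}\to\mu$, then $\bar u(\cdot,0)$ is the logarithmic potential of $\mu$. Passing to the limit in \eqref{cauchy} also gives
\begin{equation}\label{cauchy2}
\bar u(z,t+\tau)\le\max_{|\zeta-z|=R}\bar u(\zeta,t)+\tau\log\frac{\tau}{eR}.
\end{equation}

\begin{lemma}\label{touch}
Let $\phi$ be $C^1$, and suppose that $\bar u-\phi$ has a finite local maximum at $(z_0,t_0)$, relative to $\C\times[0,1)$. Then $|\nabla\phi|\le e^{\partial_t\phi}$ at that point, with equality if $t_0>0$.
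\end{lemma}

\begin{proof}
Adding a quadratic term to $\phi$, we make the maximum strict. Along a subsequence, $u_n-\phi$ then has its maximum over a fixed neighborhood at points $(z_n,k_n/n)\to(z_0,t_0)$. At these points
$$|\nabla\phi|=\Big|\frac{P_n^{(k_n+1)}}{nP_n^{(k_n)}}(z_n)\Big|=\exp\Big(n\Big[u_n\Big(z_n,\frac{k_n+1}n\Big)-u_n\Big(z_n,\frac{k_n}n\Big)\Big]\Big).$$
The bracket is at most the corresponding increment of $\phi$, which proves the inequality. If $t_0>0$, use \eqref{cauchy2} with $t=t_0-\tau$ and $R=\rho\tau$, and let $\tau\to0$. We get $\partial_t\phi\le\rho|\nabla\phi|-1-\log\rho$. The choice $\rho=e^{-\partial_t\phi}$ gives the reverse inequality.
\end{proof}

\section{Equations of motion}

In this section $\Omega$ is a regular set of a flow.

\begin{lemma}\label{HJ}
On $\Omega$, the function $U$ is $C^1$ and $\partial_tU=H(\nabla U)$.
\end{lemma}

\begin{proof}
The map $t\mapsto U(\cdot,t)$ is continuous in $L^1_{loc}$ and $\nabla U$ is continuous, so $U$ is continuous on $\Omega$. Put $f=H(\nabla U)$, fix $z_0$, and let $F$ be a primitive of $f(z_0,\cdot)$. We must show that $h=U(z_0,\cdot)-F$ is locally constant.

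If it is not, there are a compact interval $J$ and a $C^1$ function $\psi$, with $\psi'\ne0$ on $J$, such that $h-\psi$ attains its maximum over $J$ only at interior points. For small $\eps$, the function
$$U(z,t)-F(t)-\psi(t)-|z-z_0|^2/\eps$$
has a local maximum at a point $(z_\eps,t_\eps)$ with $t_\eps\in J$ and $z_\eps\to z_0$. Lemma \ref{touch} gives $f(z_0,t_\eps)+\psi'(t_\eps)=f(z_\eps,t_\eps)$. Hence $\psi'(t_\eps)\to0$, a contradiction.
\end{proof}

The next lemma is an instance of the theory of characteristics for $C^1$ solutions, which goes back to Pli\'s \cite{Pl}. We include a proof.

\begin{lemma}\label{lines}
Let $(z_0,t_0)\in\Omega$, $q=\nabla U(z_0,t_0)$ and $v_0=v(z_0,t_0)$. Along the line $(z_0+sv_0,t_0+s)$, as long as it stays in $\Omega$, we have $\nabla U=q$ and
$$\frac{dU}{ds}=L(v_0),\qquad\text{where }L(v)=-\log|v|-1 .$$
\end{lemma}

\begin{proof}
For small $h\in\R^2$, the function $G_h(z,t)=U(z+h,t)-U(z,t)-q\cdot h$ solves $\partial_tG_h+b_h\cdot\nabla G_h=0$, where
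$$b_h(z,t)=-\int_0^1\nabla H\big((1-\sigma)\nabla U(z,t)+\sigma\nabla U(z+h,t)\big)\,d\sigma .$$
This field is continuous in $(z,t,h)$ and equals $v_0$ at $(z_0,t_0,0)$.

Fix a small $s\ne0$ and let $0<\eps<|s|$. Approximate $b_h$ within $\eps^2$ by a field which is smooth in $(z,t,h)$. For $|h|\le\eps$, follow this field from $(z_0,t_0)$ to time $t_0+s$, and call the endpoint $z(h)$. It depends continuously on $h$. It lies in a closed disk $B$, independent of $\eps$, with center $z_0+sv_0$ and radius $o(|s|)$. As $\eps\to0$ we have $G_h(z(h),t_0+s)=G_h(z_0,t_0)+O(\eps^2)=o(\eps)$. Therefore
$$Y(z(h))\cdot h=o(\eps)\quad\text{uniformly in }|h|\le\eps,\qquad\text{where }Y=\nabla U(\cdot,t_0+s)-q .$$
Suppose that $Y$ has no zero on $B$. By Brouwer's theorem, $h\mapsto\eps Y(z(h))/|Y(z(h))|$ has a fixed point. There $Y(z(h))\cdot h\ge\eps\min_B|Y|$, a contradiction.

The same argument applies at every point of the relatively closed set $\{\nabla U=q\}$. So the constant vectors $\pm(v_0,1)$ are tangent to this set at each of its points. By Nagumo's invariance theorem, the set contains the line. Finally $\partial_tU+v_0\cdot q=\log|q|-1=L(v_0)$.
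\end{proof}

\section{Deformations of the circular law}

\subsection{Admissible potentials}
The potential $w^\circ$ of the circular law equals $(|x|^2-1)/2$ in the unit disk and $\log|x|$ outside. Fix $T_1\in(T,1)$, and let $\A=\{T_1<|x|^2<1\}$. For a function $w$, put
$$\Phi_t(x)=x-t\nabla H(\nabla w(x)).$$
We call $w$ \emph{admissible} if $w-w^\circ\in C_c^\infty(\A)$ and if, on $\A$,
\begin{equation}\label{adm}
x\cdot\nabla w>T_1,\qquad\Delta w>0,\qquad\det D\Phi_t>0\quad(0\le t\le T_1).
\end{equation}
The function $w^\circ$ is admissible, with $\det D\Phi_t=1-t^2/|x|^4$.

Let $w$ be admissible and $0\le t\le T_1$. On $\A$ we have $\Phi_t\cdot\nabla w=x\cdot\nabla w-t>0$. So $\Phi_t$ is a local homeomorphism from $\{|x|^2>t\}$ to $\C\setminus\{0\}$. Outside a compact subset of $\A$ it agrees with the radial homeomorphism given by $w^\circ$. It is therefore a proper covering with one sheet, that is, a homeomorphism. We define
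$$W(\Phi_t(x),t)=w(x)+t\big(H(\nabla w(x))-1\big).$$
Differentiation shows that $W$ is $C^1$ for $z\neq0$, and that
$$\nabla W(\Phi_t(x),t)=\nabla w(x),\qquad\partial_tW=H(\nabla W).$$
It is smooth where $z\ne0$ and $|z|\ne1-t$. It extends continuously to $z=0$, and
\begin{align}
W(0,t)&=w^\circ(\sqrt t)+t\log(\sqrt t/e),\label{W0}\\
W(z,t)&=(1-t)\log|z|+\int_0^t\log(1-s)\,ds\qquad(|z|\ge1-t).\label{Winf}
\end{align}
Put $\xi=\nabla w$ and $X=\Phi_t$. Since $H$ is harmonic, the form $d\xi_1\wedge dX_2+dX_1\wedge d\xi_2$ does not depend on $t$. Hence $\Phi_t$ maps the measure $\Delta w\,dx$ on $\A$ to the measure $\Delta W(\cdot,t)\,dz$ on $\Phi_t(\A)$.

All our potentials will agree with $w^\circ$ outside a fixed compact set $\Sigma\subset\A$. The set $\Sigma_t=\Phi_t(\Sigma)$ is then the same for all of them, and so is $W(\cdot,t)$ outside $\Sigma_t$. For two such potentials,
\begin{equation}\label{close}
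\|\tilde W-W\|_\infty+\|\nabla\tilde W-\nabla W\|_\infty\le C(w)\,\|\nabla\tilde w-\nabla w\|_\infty .
\end{equation}
Indeed, $\nabla\tilde W(\tilde\Phi_t(x),t)=\nabla\tilde w(x)$, the distance from $\tilde\Phi_t(x)$ to $\Phi_t(x)$ is at most $C\|\nabla\tilde w-\nabla w\|_\infty$, and $\nabla W$ is Lipschitz on $\Sigma_t$. This bounds the gradients, and integration bounds the functions.

\subsection{Convergence of the roots}

\begin{proposition}\label{verif}
Let $w_j$ be admissible and equal to $w^\circ$ outside $\Sigma$. Let $\Lambda_j\ge1$ bound $|(D\Phi_{j,t})^{-1}|$ on $\Sigma\times[0,T_1]$. Suppose that $W_j\to W$ and $\nabla W_j\to\nabla W$ uniformly, and that $\Lambda_j^2\|W-W_j\|_\infty\to0$. Then every sequence $(P_n)$ with bounded roots and $\mu_{n,0}\to\frac1{2\pi}\Delta W(\cdot,0)$ has the flow $\mu_t=\frac1{2\pi}\Delta W(\cdot,t)$ on $[0,T_1)$.
\end{proposition}

\begin{proof}
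The limit $W$ is a $C^1$ solution of $\partial_tW=H(\nabla W)$ for $z\ne0$, and it satisfies \eqref{W0} and \eqref{Winf}. Also $\bar u=W$ at $t=0$, and $\bar u-W\to0$ uniformly as $z\to\infty$.

\emph{Upper bound.} Suppose that $\bar u>W$ at some time less than $T_1$. For small $\eps$, the function $\bar u-W-\eps/(T_1-t)$ has a positive maximum at a point $(z_0,t_0)$ with $0<t_0<T_1$. Lemma \ref{touch} excludes $z_0\ne0$. If $z_0=0$, then \eqref{cauchy2} with $t=0$, $\tau=t_0$ and $R=\sqrt{t_0}$ gives $\bar u(0,t_0)\le W(0,t_0)$, by \eqref{W0}. So $\bar u\le W$ for $t<T_1$.

\emph{Lower bound.} Suppose that $k_n/n\to t_1<T_1$ and that, along a subsequence, $u_n(\cdot,k_n/n)$ tends to a subharmonic function $V\ne W(\cdot,t_1)$. Keep only this subsequence, and redefine $\bar u$ accordingly. The open set $\{V<W(\cdot,t_1)\}$ is not empty. By \eqref{cauchy} and Hartogs' lemma, there are $t_2\in(t_1,T_1)$, $\eta>0$ and a disk $B$ such that $\bar u\le W-\eta$ on $B\times\{t_2\}$.

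The maps $\Phi_{j,t_2}$ converge uniformly. So there is a closed disk $B'\subset\{|x|^2>t_2\}$, disjoint from the unit circle, which they send into $B$ for all large $j$. Take a smooth function $\chi\ge0$ supported in $B'$, with maximum $1$. For $0\le t\le t_2$ put $\chi_j(\Phi_{j,t}(x),t)=\chi(x)$. Then
$$\partial_t\chi_j=\nabla H(\nabla W_j)\cdot\nabla\chi_j,\qquad|\nabla\chi_j|\le C\Lambda_j .$$
Let $\eps=c\Lambda_j^{-2}$ and $\phi=W_j-\eps\chi_j-\eps t/2$. If $c\le\eta$ is small enough, independently of $j$, then on the support of $\chi_j$
$$\partial_t\phi-H(\nabla\phi)=-\eps/2+O(\eps^2\Lambda_j^2)<0 .$$
Choose $j$ so large that $\|W-W_j\|_\infty<\eps/8$. Then $\bar u-\phi$ exceeds $7\eps/8$ somewhere at time $0$. It is at most $5\eps/8$ at time $t_2$, and also outside the support of $\chi_j$. Its maximum over $\C\times[0,t_2]$ is thus attained in this support, at a time less than $t_2$. This contradicts Lemma \ref{touch}.
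\end{proof}

\section{Moving needles}

We now prove Theorem \ref{A}. Take $T_1$ close to $T$, then a small $\theta>0$, then $\eta=c\theta^2<T$ with a small absolute constant $c$. Every modification is made in the upper half plane and repeated by reflection in the lower one. The conditions \eqref{adm} do not depend on the choice of orthonormal coordinates. We write $\Pi=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

\subsection{Two laminations}
Let $x_0\in\A$. Choose coordinates in which $x_0$ points in the direction $(1,1)$, so that $D^2H(x_0)=-\Pi/|x_0|^2$. At a point where $\nabla w=x_0$ and $D^2w=\operatorname{diag}(a,b)$ we have
$$\Delta w=a+b,\qquad\det D\Phi_t=1-t^2ab/|x_0|^4 .$$
Choose $\lambda>1$ slightly less than $|x_0|^2/T_1$. Both quantities are positive, for $t\le T_1$, on the two segments
$$\{\operatorname{diag}(a,1):-\eta\le a\le\lambda\},\qquad\{\operatorname{diag}(\lambda,b):-\eta\le b\le\lambda\}.$$
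They remain positive for nearby gradients and Hessians.

On a small disk $\mathcal D$ centered at $x_0$, we add to $w^\circ$ a function $r^2\chi(x)f(x_1/r)$. Here $\chi$ is a cutoff equal to $1$ on most of $\mathcal D$. The function $f$ is smooth and periodic, and $1+f''$ takes its values in $[-\eta,\lambda]$ and equals an endpoint on most of each period. As $r\to0$, the added function tends to $0$ in $C^1$, and its Hessian is $\operatorname{diag}(\chi f'',0)+O(r)$. We then do the same in the variable $x_2$, on the open set where the Hessian is close to $\operatorname{diag}(\lambda,1)$.

The result is admissible. Its Hessian is as close as we wish to $\operatorname{diag}(-\eta,1)$ on one open set, and to $\operatorname{diag}(\lambda,-\eta)$ on another. Their relative areas in $\mathcal D$ are as close as we wish to
$$p=\frac{\lambda-1}{\lambda+\eta}\qquad\text{and}\qquad(1-p)p .$$
For small $\eta$, the mass of $\Delta w/2\pi$ on these two sets is therefore close to $(1-1/\lambda)|\mathcal D|/\pi$.

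Do this on finitely many disjoint closed disks $\mathcal D$ which nearly fill $\A$. Call their union $\Sigma$, and the resulting potential $w_0$. Then nearly fill the two open sets in each $\mathcal D$ by finitely many disjoint closed disks, called \emph{patches}. Since
$$\frac1\pi\int_{T<|x|^2<1}\Big(1-\frac T{|x|^2}\Big)dx=1-T+T\log T,$$
we can arrange that the patches carry mass at least $1-T+T\log T-\delta/2$, and that $\|\nabla w_0-\nabla w^\circ\|_\infty<\delta/2$.

Exchange the two coordinates when necessary. On each patch, $\nabla w_0$ is then nearly parallel to $(1,1)$, and $D^2w_0$ is nearly $\operatorname{diag}(\lambda',-\eta)$ with $1\le\lambda'\le1/T$. These errors can be made arbitrarily small after $\eta$ has been fixed.

\subsection{Change of coordinates}
On a patch $R$ we use the variables $y=(\partial_1w,x_2)$, which range over a set $Q$, and the partial Legendre transform $g(y)=y_1x_1-w$. With $\xi=\nabla w$,
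$$x=(\partial_1g,\,y_2),\qquad\xi=(y_1,\,-\partial_2g).$$
The horizontal slices of $Q$ are intervals. So any modification of $g$ on a compact subset of the interior of $Q$ which keeps $\partial_{11}g>0$ defines a new smooth $w$ on $R$, unchanged near $\partial R$. Put
$$X_t(y)=x-t\nabla H(\xi),\qquad\beta=\frac{\xi_1-\xi_2}{\xi_1+\xi_2},\qquad M=D^2g-\beta\,\Pi .$$

\begin{lemma}\label{cone}
Suppose that $M$ is positive definite, with least eigenvalue $m$, and that $M_{11}M_{22}\le1/4$. Then $\det DX_t\ge m/2$ for all $t$, and $\Delta w>0$. Moreover,
\begin{equation}\label{needle}
\Delta w\,dx=(1-\det D^2g)\,dy,\qquad DX_t=\binom\beta1\big(t|\xi|^{-2},\ 1\big)+O(|M|).
\end{equation}
\end{lemma}

\begin{proof}
Write $H_{ij}$ for the entries of $D^2H(\xi)$, and $\kappa=|\xi|^{-2}$. We have $H_{11}=-H_{22}=\kappa^2(\xi_2^2-\xi_1^2)$ and $H_{12}=-2\kappa^2\xi_1\xi_2$. Therefore
$$H_{11}(1-\beta^2)=2H_{12}\beta,\qquad H_{11}\beta+H_{12}=-\kappa .$$
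These identities give the formula for $DX_t$. The formula for $\Delta w\,dx$ is the expansion of $d\xi_1\wedge dx_2+dx_1\wedge d\xi_2$, and $1-\det D^2g\ge1-M_{11}M_{22}>0$. Next,
\begin{align*}
\det DX_t&=\partial_{11}g-t\big[H_{11}(1+\det D^2g)-2H_{12}\,\partial_{12}g\big]+t^2\kappa^2\,\partial_{22}g\\
&=N-tH_{11}\det M,
\end{align*}
where $N$ is the value of the quadratic form $M$ at $(1,-t\kappa)$. We have $N\ge\det M/M_{22}$ and $N\ge t^2\kappa^2\det M/M_{11}$. Hence $N\ge2|t|\kappa\det M\ge2|tH_{11}|\det M$, and $\det DX_t\ge N/2\ge m/2$.
\end{proof}

The vector $(\beta,1)$ makes an angle of $45^\circ$ with $\xi$. Where $M$ is small, $X_t$ sends a small square to a needle with this direction, at all times simultaneously. Our aim is to make $M$ vanish on most of $Q$.

\subsection{The iteration}
Let $g_0$ and $M_0$ correspond to $w_0$. We have $\partial_{11}g=1/\partial_{11}w$, $\partial_{12}g=-\partial_{12}w/\partial_{11}w$ and $\partial_{22}g=(\partial_{12}w)^2/\partial_{11}w-\partial_{22}w$. So we may assume that the entries of $M_0-\operatorname{diag}(1/\lambda',\eta)$ are at most $\eta/10$ in size.

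Let $e_1,\dots,e_4$ be the vectors $(1,0),(0,1),(1,1),(1,-1)$, for which $\sum e_i\otimes e_i=3I$. For any number $b$, a symmetric matrix can be written as
\begin{equation}\label{nash}
M=\sum_ia_i\,e_i\otimes e_i,\qquad a_1=M_{11}-b,\quad a_2=M_{22}-b,\quad a_{3},a_4=\frac{b\pm M_{12}}2 .
\end{equation}
Define $\gamma\in[0,1]$ by $d=(2+\gamma)/(1+\gamma)$, and let $\theta_j=2^{-j}\theta$. We shall choose rapidly decreasing scales $r_j$, the same for all patches, and put
$$\eps_j=r_j^\gamma\log(1/r_j)\quad\text{if }\gamma>0,\qquad\eps_j=1/\log(1/r_j)\quad\text{if }\gamma=0 .$$
As $r_j\to0$, we have $\eps_j\to0$, $\eps_j/r_j\to\infty$ and $\log\eps_j/\log r_j\to\gamma$.

Let $G_0$ be the interior of $Q$. We construct functions $g_j$ and open sets $G_j$ such that, for $j\ge1$,
\begin{equation}\label{ind}
M_j\ge2\eps_jI\ \text{ and }\ (M_j)_{11}(M_j)_{22}\le\tfrac14\ \text{ on }Q,\qquad|M_j-3\eps_jI|\le\frac{\eps_j}{10}\ \text{ on }G_j .
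\end{equation}
At step $j$, apply \eqref{nash} to $M_{j-1}$ on $G_{j-1}$. For $j=1$ take $b=\eta/2$, which gives $\eta/5\le a_1\le2$ and $\eta/5\le a_2,a_3,a_4\le\eta$. For $j\ge2$ take $b=2\eps_{j-1}$, which gives $\eps_{j-1}/2\le a_i\le2\eps_{j-1}$.

Choose a smooth $1$-periodic function $f_j$ with $-1/\theta_j\le f_j''\le1$ and $f_j''=1$ on $[\theta_j,1-\theta_j]$. Choose $\chi_j\in C_c^\infty(G_{j-1})$, with $0\le\chi_j\le1$, equal to $1$ on a finite union of squares which covers $G_{j-1}$ up to area $\theta_j|Q|$. Set
$$g_j=g_{j-1}-r_j^2\,\chi_j\sum_{i=1}^4(a_i-\eps_j)\,f_j(e_i\cdot y/r_j).$$
Below, $C_j$ denotes constants which may depend on all earlier choices, but not on $r_j$. We have $\|g_j-g_{j-1}\|_{C^1}\le C_jr_j$ and, on $G_{j-1}$,
$$M_j=\sum_i\big[a_i-\chi_j(a_i-\eps_j)f_j''(e_i\cdot y/r_j)\big]\,e_i\otimes e_i+O(C_jr_j).$$
For small $r_j$, the brackets lie in $[\eps_j,2a_i/\theta_j]$ and the error is at most $\eps_j/10$. Outside $G_{j-1}$ nothing changes. This gives $M_j\ge2\eps_jI$. On $G_{j-1}$, the product of the diagonal entries is $O(\eta/\theta^2)$ if $j=1$, and $O(\eps_{j-1}^2/\theta_j^2)$ if $j\ge2$. It is at most $1/4$, by the choice of $\eta$ and provided $r_{j-1}$ was taken small enough.

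Consider the set where all four numbers $e_i\cdot y/r_j$ lie in $(\theta_j,1-\theta_j)+\Z$. Its components are convex and have diameter at most $2r_j$. Let $G_j$ be the union of those components whose closure is contained in $\{\chi_j=1\}$. There all brackets equal $\eps_j$, so \eqref{ind} holds. The set $G_j$ has $O(r_j^{-2})$ components, and $|G_{j-1}\setminus G_j|\le C\theta_j|Q|$ for small $r_j$, with $C$ absolute. Hence $G=\bigcap G_j$ is compact and
$$|G|\ge(1-C\theta)|Q| .$$

By Lemma \ref{cone}, the corresponding potential $w_j$ satisfies the last two conditions of \eqref{adm}. Since $\nabla w_{j-1}$ is Lipschitz, $\|\nabla w_j-\nabla w_{j-1}\|_\infty\le C_jr_j$. So the first condition also holds for small $r_j$, and $w_j$ is admissible. By \eqref{close},
\begin{equation}\label{step}
\|W_j-W_{j-1}\|_\infty+\|\nabla W_j-\nabla W_{j-1}\|_\infty+\|X_{j,t}-X_{j-1,t}\|_\infty\le C_jr_j .
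\end{equation}
On the image of a patch, $D^2W_j=D_y\xi\,(DX_{j,t})^{-1}$ and $\det DX_{j,t}\ge\eps_j$. Elsewhere $W_j=W_0$. Thus
\begin{equation}\label{hess}
|D^2W_j|\le C_j/\eps_j\quad\text{on }\Sigma_t .
\end{equation}

Finally, we take $r_j\le2^{-j}$ so small that the constants $C_j$ are at most $\log(1/r_j)$, and that $C_jr_j$ is at most $2^{-j}$ times each of the following numbers: $\eps_ir_i$ and $\Lambda_i^{-2}$ for $1\le i<j$, and a small fixed number. The last one is chosen to keep the total change of $\nabla w$ below $\delta/2$, and $\xi_1+\xi_2$ and $x\cdot\nabla w-T_1$ bounded below on the patches.

\subsection{Proof of Theorem \ref{A}}
By \eqref{step}, $W_j$ and $X_{j,t}$ converge to limits $W$ and $X_t$, and Proposition \ref{verif} applies. Put $\mu=\Delta W(\cdot,0)/2\pi$. It has the required symmetry and Cauchy transform, and the flow is $\mu_t=\Delta W(\cdot,t)/2\pi$. Since $|\nabla W_j|\ge T_1$ on $\Sigma_t$, the limit gradient is continuous and nonzero for $z\ne0$. This proves (i).

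By \eqref{step}, \eqref{hess} and interpolation, the $\alpha$-H\"older seminorm of $\nabla(W_j-W_{j-1})(\cdot,t)$ is at most $C_jr_j^{1-\alpha}\eps_j^{-\alpha}$. This is summable when $\alpha<1/(1+\gamma)=d-1$. The divergence theorem then gives $\mu_t(B(z,\rho))\le C\rho^{1+\alpha}$, locally uniformly in $z\ne0$. There is no atom at $0$, because $W$ is bounded there. This proves (iii).

Let $K_t$ be the union of the sets $X_t(G)$ over all patches. On $G$ we have $\det D^2g_j\le C\eps_j^2$. By \eqref{needle}, the measure $\Delta W_j(\cdot,t)$ gives mass at least $(1-C\eps_j^2)|G|$ to $X_{j,t}(G)$. For fixed $j$ these sets are disjoint, and as $j\to\infty$ they lie in shrinking neighborhoods of $K_t$. Hence $2\pi\mu_t(K_t)$ is at least the sum of the areas $|G|$. On each patch,
$$|Q|=\int_R\partial_{11}w_0\ge\int_R\Delta w_0 .$$
For small $\theta$, this gives the mass bound in (ii). By (iii), it also gives $\dim K_t\ge d$.

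On a component of $G_j$, the vector $\xi$ varies by $O(r_j)$ and $|M_j|\le4\eps_j$. By \eqref{needle}, $DX_{j,t}$ is there within $C\eps_j$ of a fixed bounded matrix of rank one. The component is convex, so its image lies within $C\eps_jr_j$ of a segment of length $Cr_j$. Moreover $\|X_t-X_{j,t}\|_\infty\le\eps_jr_j$. Thus $K_t$ is covered by $Cr_j^{-2}\eps_j^{-1}$ disks of radius $\eps_jr_j$. Their total area is $O(\eps_j)$, and
$$\dim K_t\le\frac{2+\gamma}{1+\gamma}=d .$$
This completes the proof. \qed

\section{Conservation of mass}

We turn to Theorem \ref{B}. Fix a point of $\Omega$ and shift time so that it is $(z_0,0)$. Write $\mu=\mu_0$, $S(x)=S(x,0)$, $v(x)=v(x,0)$ and
$$\Phi_t(x)=x+tv(x).$$
Choose disks $D\Subset D'$ centered at $z_0$, and $\tau\in(0,1)$. We take them so small that the points $(\Phi_t(x),t)$, for $x\in\overline{D'}$ and $|t|\le\tau$, lie in the interior of a compact convex subset of $\Omega$ on which $|v/v(z_0)-1|$ is less than a small absolute constant.

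By Lemma \ref{lines}, $S(\Phi_t(x),t)=S(x)$. In particular $\Phi_t$ is injective on $\overline{D'}$. The segments issued from $D$ fill a neighborhood of $(z_0,0)$, and countably many such neighborhoods cover $\Omega$. So it suffices to treat one of them. Since $\bar\partial S=\pi\mu_t$ and $S$ is continuous, we have there, uniformly,
\begin{equation}\label{lin}
\mu_t(B(z,\rho))=o(\rho).
\end{equation}

We use two facts about the Cauchy transform $S_\nu$ of a finite positive measure $\nu$; see \cite[Theorems 1.1--1.3]{APR}. It is differentiable in the $L^1$ sense, hence approximately, at almost every point, and $\bar\partial_{ap}S_\nu$ is $\pi$ times the density of the absolutely continuous part of $\nu$. Also, $|\{|D_{ap}S_\nu|>s\}|\le C\nu(\C)/s$ for all $s>0$.

\begin{lemma}\label{BV}
The functions $S$ and $v$ have bounded variation on $D$.
\end{lemma}

\begin{proof}
Let $A=\partial_{ap}S$ and $B=\bar\partial_{ap}S\in L^1$. The map $\Phi_\tau$ is injective, so the area formula shows that its approximate Jacobian
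$$|1+\tau A/S^2|^2-|\tau B/S^2|^2$$
is integrable on $D'$. It follows that $A\in L^1(D')$.

We pass to the distributional derivative by the argument of Cotlar's inequality. Let $\varphi_r$ be a radial mollifier supported in $B(0,r)$, with $r$ small, and let $z\in D$. Let $\nu$ be the restriction of $\mu$ to $B(z,2r)$, and write $S=S_\nu+h$, with $h$ holomorphic in that disk. The function $|h'|^{1/2}$ is subharmonic, and $h'=A-\partial_{ap}S_\nu$ almost everywhere. Averaging over $B(z,r)$ and using the weak type bound gives
$$|h'(z)|\le Cr^{-2}\Big(\int_{B(z,r)}|A|+\mu(B(z,2r))\Big).$$
Furthermore $\partial(h*\varphi_r)(z)=h'(z)$, and
$$|\partial(S_\nu*\varphi_r)(z)|\le Cr^{-3}\int_{B(z,r)}|S_\nu|\le Cr^{-2}\mu(B(z,2r)).$$
Integrating in $z$, we see that $\partial(S*\varphi_r)$ is bounded in $L^1(D)$. So is $\bar\partial(S*\varphi_r)=\pi\mu*\varphi_r$. Finally, $v$ is a Lipschitz function of $S$.
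\end{proof}

\begin{lemma}\label{mass}
For $|t|\le\tau$ and every Borel set $E\subset D$, we have $\mu_t(\Phi_t(E))=\mu(E)$.
\end{lemma}

\begin{proof}
By Lemma \ref{BV}, $S$ has bounded variation on almost every horizontal or vertical line. Let $R\Subset D$ be a rectangle with sides on such lines. Then $\Phi_t(\partial R)$ is a positively oriented rectifiable Jordan curve. By \eqref{lin} it has $\mu_t$-measure zero. Green's formula, applied to mollifications of $S(\cdot,t)$, gives
$$2\pi i\,\mu_t(\Phi_t(R))=\oint_{\Phi_t(\partial R)}S(z,t)\,dz=\oint_{\partial R}S\,dx+t\oint_{\partial R}\frac{dS}S .$$
The last integral vanishes, because $S$ has a continuous logarithm on $D$. The right side is thus $2\pi i\,\mu(R)$. These rectangles determine the measure.
\end{proof}

Each $x\in D$ labels a line, with parameters $\ell(x)=(x,v(x))\in\R^4$.

\begin{lemma}\label{frost}
Up to a $\mu$-null set, $D$ is an increasing union of Borel sets $G$, each with a constant $C$ such that
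\begin{equation}\label{two}
\mu\{x\in G:\ell(x)\in B\}\le Cb^2\quad\text{for every ball }B\subset\R^4\text{ of radius }b .
\end{equation}
\end{lemma}

\begin{proof}
On $D$ we have $\mu\le C(|\partial_1v|+|\partial_2v|)$. The measure $|\partial_1v|$ is the integral, over horizontal lines, of the variation measures of $v$ on these lines. Since $v$ is continuous, each of them is at most the arclength on the image of the line under $\ell$. The same holds for vertical lines. Eilenberg's inequality $\int\mathcal H^1(F\cap\{x_i=s\})\,ds\le C\mathcal H^2(F)$ now gives
$$\mu(E)\le C\,\mathcal H^2(\ell(E)),\qquad E\subset D .$$
Let $\nu$ be the image of $\mu|_D$ under $\ell$. The upper $2$-density of a finite measure is finite outside an $\mathcal H^2$-null set, and here such a set is $\nu$-null. We can therefore take $G=\{x:\nu(B(\ell(x),b))\le Kb^2\text{ for all }b>0\}$, for $K=1,2,\dots$
\end{proof}

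\section{Encounters between roots}

We keep the setting of Section 6. Tuples of labels and times are measured with $\mu$ in each label and Lebesgue measure in each time, and we denote these product measures by $|\cdot|$. Put
$$\underline d(x,t)=\liminf_{\rho\to0}\frac{\log\mu_t(B(\Phi_t(x),\rho))}{\log\rho}.$$
By Lemma \ref{mass} and the mass distribution principle, Theorem \ref{B} follows if $\underline d\ge3/2$ almost everywhere on $D\times(-\tau,\tau)$. Suppose instead that the essential infimum $d_0$ of $\underline d$ is less than $3/2$. By \eqref{lin}, $d_0\ge1$. Fix $\eps>0$ with $18\eps<3/2-d_0$, and let $\alpha=\max(1,d_0-\eps)$.

There are a set $G$ satisfying \eqref{two} and a set $E\subset G\times(-\tau,\tau)$ of positive measure on which
\begin{equation}\label{growth}
\underline d(x,t)<\alpha+2\eps,\qquad\mu_t(B(\Phi_t(x),\rho))\le C\rho^\alpha\quad\text{for all }\rho>0 .
\end{equation}
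For small $r>0$, put
$$a=r^{\alpha-1}\ge\sqrt r,\qquad\eta=r^{4\eps}.$$
We call $(x,x',t)$ an \emph{encounter} if $(x,t)$ and $(x',t)$ belong to $E$ and $|\Phi_t(x)-\Phi_t(x')|\le r$. Constants below do not depend on $r$.

\subsection{One encounter}
For an encounter, put $z=\Phi_t(x)$ and $z'=\Phi_t(x')$. We claim that
\begin{equation}\label{taylor}
|v(x)-v(x')|\le Ca,\qquad|U(z',t)-U(z,t)-\nabla U(z,t)\cdot(z'-z)|\le Cra .
\end{equation}
If $\alpha=1$, this holds because $v$ and $\nabla U$ are bounded. If $\alpha>1$, the integrals defining $S$ and $U$ converge absolutely at $z$ and $z'$. Split them at distance $2r$ from $z$. On the inner disk, \eqref{growth} gives
$$\int\frac{d\mu_t(\zeta)}{|z-\zeta|}\le Ca,\qquad\int\log\frac{3r}{|z-\zeta|}\,d\mu_t(\zeta)\le Cra,$$
and likewise with $z'$ in place of $z$. Outside, the Taylor remainders of the two kernels are $O(r|z-\zeta|^{-2})$ and $O(r^2|z-\zeta|^{-2})$, and the integral of $|z-\zeta|^{-2}$ is $O(a/r)$. This proves \eqref{taylor}. It follows that $|\ell(x)-\ell(x')|\le Ca$.

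\subsection{There are many encounters}
Apply the Besicovitch density theorem to $\mu_t$ and the set $\{\Phi_t(x):(x,t)\in E\}$, and use \eqref{growth}. For almost every $(x,t)\in E$, the labels $x'$ which form an encounter with it have measure at least $r^{\alpha+2\eps}$ for infinitely many dyadic $r$. Let $I(r)$ be the measure of the set of all encounters. Summation over dyadic $r$ gives $\sum r^{-\alpha-2\eps}I(r)=\infty$. Hence
$$I(r)\ge r^{\alpha+3\eps}=r^{3\eps}ra$$
for arbitrarily small $r$. We work with such an $r$.

Consider encounters with $b<|v(x)-v(x')|\le2b$, where $b\ge r$. They satisfy $|\ell(x)-\ell(x')|\le Cb$. By \eqref{two}, the pairs $(x,x')$ concerned have measure $O(b^2)$. For each pair, $t$ lies in an interval of length $2r/b$. These encounters thus have measure $O(rb)$. Those with $|v(x)-v(x')|\le r$ have measure $O(r^2)$. Summing over dyadic $b$, the encounters with $|v(x)-v(x')|<\eta a$ have measure $O(\eta ra)$. So the set $\mathcal I$ of the remaining encounters satisfies
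$$|\mathcal I|\ge\tfrac12r^{3\eps}ra .$$

Let $\mathcal Q$ be the set of tuples $(x,x_1,t_1,x_2,t_2)$ such that
$$(x,x_1,t_1)\in\mathcal I,\qquad(x,x_2,t_2)\in\mathcal I,\qquad|t_2-t_1|\ge\eta .$$
Without the last condition, the measure would be at least $|\mathcal I|^2$, by the Cauchy--Schwarz inequality. By \eqref{growth} and Lemma \ref{mass}, the tuples which violate it have measure at most $C\eta ra|\mathcal I|\le|\mathcal I|^2/2$. Therefore
\begin{equation}\label{lower}
|\mathcal Q|\ge\tfrac18r^{6\eps}r^2a^2 .
\end{equation}

\subsection{Two encounters constrain a line}
Fix $(x_1,x_2,t_2)$, and consider the pairs $(x,t_1)$ which complete it to a tuple of $\mathcal Q$. Put $v_1=v(x_1)$, $q_1=\nabla U(x_1,0)$ and
$$s=t_2-t_1,\qquad\omega=\frac{v(x)}{v_1}-1,\qquad Z=\frac{\Phi_{t_2}(x_2)-\Phi_{t_2}(x_1)}{v_1}.$$
Then $|\omega|$ is small and $c\eta a\le|\omega|\le Ca$. Comparing the positions at the two times gives
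\begin{equation}\label{pos}
s\,\omega=Z+O(r).
\end{equation}
We now compare the potentials. Let
$$F(x,t)=U(\Phi_t(x),t)-U(\Phi_t(x_1),t)-q_1\cdot\big(\Phi_t(x)-\Phi_t(x_1)\big).$$
By Lemma \ref{lines}, $F$ is affine in $t$, with slope
$$L(v(x))-L(v_1)-q_1\cdot(v(x)-v_1)=R(\omega),\qquad R(\omega)=\operatorname{Re}\big(\omega-\log(1+\omega)\big).$$
By \eqref{taylor}, $F(x,t_1)=O(ra)$ and $F(x,t_2)=F(x_2,t_2)+O(ra)$. Hence
\begin{equation}\label{pot}
s\,R(\omega)=F(x_2,t_2)+O(ra).
\end{equation}

Since $|s\omega|\ge c\eta^2a$ is much larger than $r$, we have $Z\ne0$. Write $Z=|Z|e^{i\vartheta}$ and $\sigma=|Z|/s\in\R$. By \eqref{pos},
$$\omega=\sigma e^{i\vartheta}+O(r/\eta),\qquad c\eta a\le|\sigma|\le Ca .$$
The gradient of $R$ is $O(a)$ between $\omega$ and $\sigma e^{i\vartheta}$. Dividing \eqref{pot} by $s\sigma=|Z|$, we obtain
\begin{equation}\label{key}
f(\sigma):=\frac{R(\sigma e^{i\vartheta})}\sigma=\frac{F(x_2,t_2)}{|Z|}+O(r/\eta^2).
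\end{equation}
The angle $\vartheta$ and the main term on the right depend only on $(x_1,x_2,t_2)$. Now
$$f(\sigma)=\frac{\cos2\vartheta}2\,\sigma-\frac{\cos3\vartheta}3\,\sigma^2+\cdots,$$
and $\cos2\vartheta$ and $\cos3\vartheta$ have no common zero. So there are absolute constants $c,\sigma_0>0$ such that, on $[-\sigma_0,\sigma_0]$, either $|f'|\ge c$ throughout or $|f''|\ge c$ throughout. The choice of neighborhood in Section 6 ensures $|\sigma|\le\sigma_0$. By \eqref{key}, $\sigma$ is confined to two intervals of length $C\sqrt r/\eta$.

Since $x=\Phi_{t_2}(x_2)-t_2v(x)+O(r)$, the point $\ell(x)$ lies within $Cr/\eta$ of two fixed segments of length $C\sqrt r/\eta$. This set is covered by $Cr^{-1/2}$ balls of radius $Cr/\eta$. By \eqref{two}, the possible labels $x$ have measure at most $Cr^{3/2}\eta^{-2}$.

\subsection{Proof of Theorem \ref{B}}
We bound $|\mathcal Q|$ from above. Choose $(x_2,t_2)$ first. Then $|\ell(x_1)-\ell(x_2)|\le Ca$, so $x_1$ lies in a set of measure $O(a^2)$. Next, $x$ lies in a set of measure $O(r^{3/2}\eta^{-2})$. Finally, $t_1$ lies in an interval of length $2r/(\eta a)$. Thus
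$$|\mathcal Q|\le C\,a\,r^{5/2}\eta^{-3}.$$
With \eqref{lower}, this gives $r^{\alpha-1}=a\le Cr^{1/2-18\eps}$ for arbitrarily small $r$. Hence $\alpha\ge3/2-18\eps>d_0$, which contradicts $\alpha\le d_0$. \qed

\section{Conclusion}

In a regular set, the limiting mass of the roots travels along straight lines with the velocity $-1/S$, as the leading term of Galligo's model predicts. This mass need not have a density. It can remain, during an interval of time, on a set of any dimension between $3/2$ and $2$, and on no set of smaller dimension. The examples are almost radial, so the absolute continuity of the circular flow is not stable under perturbations which are uniformly small for the Cauchy transform.

\subsection{Discussion and open directions}

- In Theorem \ref{A} the initial law is already singular. We have not shown that a smooth initial density can create a fractal.

- Some hypothesis is needed in Theorem \ref{B}, since a flow of real roots has dimension at most one. We do not know whether, outside regular sets, a part of dimension strictly between $1$ and $3/2$ can be present for a set of times of positive measure.

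- Theorem \ref{B} allows a null set of exceptional times. We do not know the least dimension that can occur at a single time in a regular set.

- We do not claim that the mass $1-T+T\log T$ is the largest possible near the circular law.

- The rectangles of \cite{Gal} are aligned with polar coordinates, and Galligo suggested treating their angle as a further unknown. The needles of Section 5 make an angle of $45^\circ$ with the motion. A model with a free angle should be tested on them.

\end{document}
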